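\documentclass[12pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Exact conic reformulations for linear chance constraints with skewed normal mean-variance mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear chance constraint with elliptical coefficients is a second-order cone constraint at every confidence level above $1/2$. We determine which normal mean-variance mixtures with a nonzero skewness vector share this property. Without any assumption on the mixing law, we prove that the constraint is conic either at all levels or at finitely many, and that the first case consists exactly of the Gaussian distributions and the generalized hyperbolic (GH) distributions of index zero. Being conic at four given levels already forces the first case, for almost every choice of these levels, and four cannot be replaced by three. For skewed GH distributions of nonzero index, the feasible set is not semialgebraic at any level above $1/2$, so it has no exact second-order cone or semidefinite reformulation, even with auxiliary variables.
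\end{abstract}

\section{Introduction}
The object of this paper is the problem
\begin{equation}\label{CCP}
\min\ d^{\top}x+d_0y \ \text{ s.t. } \ \P(\xi^{\top}x\le y)\ge p, \ (x,y)\in X,
\end{equation}
where $X\subseteq\R^{N}\times\R$ is convex, $N\ge 2$, $p\in(1/2,1)$, and $\xi$ is a random vector in $\R^N$.

Kataoka \cite{Kat} and van de Panne and Popp \cite{PP} showed that, for Gaussian $\xi$, the chance constraint in \eqref{CCP} is equivalent to an inequality
\begin{equation}\label{SOC}
v^{\top}x+\sqrt{x^{\top}Qx}\le y .
\end{equation}
The same holds for elliptical distributions \cite{CE,Hen}, and this is why such models can be solved by second-order cone programming. We call $p$ a \emph{conic level} when an equivalence of this kind holds.

Skewness is commonly modelled by a normal mean-variance mixture (NMVM), in particular by a generalized hyperbolic (GH) distribution. For these models the literature works with approximations: convex approximations of the chance constraint in Liu et al.\ \cite{Liu} and Roy, Singh and Lisser \cite{RSL}, and approximate closed forms for the Value-at-Risk in Abudurexiti et al.\ \cite{Abu}. Closest to our subject, Giorgi and McNeil \cite{GM} observed numerically that the half-space depth contours of GH distributions are nearly ellipsoids. They proved that the contours are exact ellipsoids for the skew-Cauchy distribution, which belongs to a different family.

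Building on Henrion and Strugarek \cite{HS}, Zhang and Lisser \cite{ZL} proved the eventual convexity of separable chance constraints with GH variables; see also \cite{ZL25}. They pointed out that the obstacle in \eqref{CCP} is the skewness parameter $\gamma^\top x/\sqrt{x^\top\Sigma x}$ of the standardized variable, which depends on the decision. Their analysis rests on the ratio of Bessel functions $J=K_{\lambda-1/2}/K_{\lambda+1/2}$, which equals $1$ exactly when the index $\lambda$ is zero. As we shall see in \eqref{slopeGH}, the same ratio governs the dependence of the quantiles on the skewness parameter, and $J\equiv1$ makes every level conic. This leads to our question: \emph{which skewed mixtures admit an exact conic reformulation, at least for $p$ close to $1$?}

Our first contribution is a complete answer. If a mixture with $\gamma\ne0$ has infinitely many conic levels, then it is Gaussian or GH of index zero (Theorem \ref{thm:main}). No density and no moments are assumed for the mixing law. Our second contribution is the number of levels needed for this conclusion. No finite number is always enough, almost every four levels are enough, and the corresponding statement for three levels is false (Theorem \ref{thm:four}). We also decide when a single level of an index-zero model identifies its mixing law (Theorem \ref{thm:one}). Our third contribution is that, for every other skewed GH distribution, no level has a semialgebraic feasible set (Theorem \ref{thm:GH}).

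That index zero gives conic levels follows quickly from a classical fact: the one-dimensional laws of index zero form a location family in the hyperbolic angle (Barndorff-Nielsen \cite{BN}). The converse statements are, to our knowledge, new. Their proofs borrow several ideas. Deriving a product formula from a hyperbolic equation is standard for Sturm--Liouville hypergroups \cite{CMS}, and integral operators commuting with differential operators are familiar from \cite{SP}. Our exceptional levels are analogous to the exceptional rectangles in the Dirichlet problem for the wave equation \cite{BD,John} and to the exceptional radii in two-radius theorems \cite{Zal}.

Section \ref{sec:prelim} reduces the constraint to a function of two variables. Section \ref{sec:shape} shows that all conic levels of a mixture have a common shape. Section \ref{sec:product} proves a product formula. Section \ref{sec:main} contains the characterization, and Section \ref{sec:GH} treats GH distributions of nonzero index.

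\section{Fundamentals of normal mean-variance mixtures}\label{sec:prelim}

We fix $N\ge2$, a positive definite matrix $\Sigma$, and vectors $\mu,\gamma\in\R^N$ with $\gamma\neq0$. We put $g:=\sqrt{\gamma^\top\Sigma^{-1}\gamma}$, and write $\Phi$ and $\phi$ for the standard normal distribution function and density.

\begin{definition}
The \textbf{NMVM} vector with mixing variable $W>0$ is
\[
\xi=\mu+W\gamma+\sqrt{W}\,\Sigma^{1/2}Z,
\]
where $Z\sim\mathcal N_N(0,I_N)$ is independent of $W$. We write $W\sim Gig(\lambda,\chi,\psi)$ if $W$ has a density proportional to $w^{\lambda-1}\exp(-\frac12(\chi/w+\psi w))$. Here $\chi,\psi\ge0$, with $\chi>0$ if $\lambda\le0$ and $\psi>0$ if $\lambda\ge 0$. In this case $\xi$ has a \textbf{GH distribution of index $\lambda$}.
\end{definition}

Let $V_p(x)$ be the $p$-quantile of $\xi^\top x$. The feasible set of the chance constraint is
\[
M(p):=\{(x,y)\in\R^{N+1}:\P(\xi^\top x\le y)\ge p\}=\{(x,y):V_p(x)\le y\}.
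\]

\begin{definition}
A level $p\in(1/2,1)$ is \textbf{conic} if $M(p)$ is the set \eqref{SOC} for some $v\in\R^N$ and some positive semidefinite $Q$. Both $v$ and $Q$ may depend on $p$ in any way.
\end{definition}

For $a,b\in\R$, define
\[
G(a,b):=\P\bigl(aW+\sqrt W Z_1\le b\bigr)=\E\,\Phi\bigl(bW^{-1/2}-aW^{1/2}\bigr).
\]
This function is continuous, strictly decreasing in $a$ and strictly increasing in $b$. Its limits in each variable are $0$ and $1$, and $G(0,0)=1/2$. Hence $G(a,q_p(a))=p$ defines a continuous, strictly increasing function $q_p$, which for $p>1/2$ has a unique zero $a_p<0$. For $x\ne0$,
\begin{equation}\label{reduction}
V_p(x)=\mu^\top x+\sqrt{x^\top\Sigma x}\;q_p\Bigl(\frac{\gamma^\top x}{\sqrt{x^\top\Sigma x}}\Bigr).
\end{equation}
Since $N\ge2$, the argument of $q_p$ takes every value in $[-g,g]$.

\begin{proposition}\label{prop:G}
The function $G$ is real analytic on $\{ab\ne0\}$. On this set,
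\begin{equation}\label{Gderiv}
G_a=-e^{ab}I_{1/2},\qquad G_b=e^{ab}I_{-1/2},\qquad
I_j:=\frac{1}{\sqrt{2\pi}}\,\E\bigl[W^je^{-a^2W/2-b^2/(2W)}\bigr],
\end{equation}
and
\begin{equation}\label{PDE}
G_{ab}=aG_a+bG_b .
\end{equation}
If the functions $G_b$ of two mixing laws are proportional on a nonempty open subset of $(0,\infty)^2$, then the two laws coincide.
\end{proposition}

\begin{proof}
Put $u=bW^{-1/2}-aW^{1/2}$, so that $\sqrt{2\pi}\,\phi(u)=e^{ab}e^{-a^2W/2-b^2/(2W)}$. In a small complex neighbourhood of a real point with $ab\neq0$, the real parts of $a^2$ and $b^2$ exceed a positive constant. There $W^j\phi(u)$ is bounded for each $j$. This gives analyticity and allows differentiation under the expectation. We obtain \eqref{Gderiv} and $G_{ab}=\E[u\phi(u)]$, which is \eqref{PDE}.

For fixed $a$, the function $I_{-1/2}$ is the Laplace transform, at $b^2/2$, of the law of $1/W$ multiplied by a fixed positive weight. By uniqueness of Laplace transforms, the two laws in the last assertion are proportional, hence equal.
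\end{proof}

By the implicit function theorem, $q_p$ is analytic on each of $(-\infty,a_p)$, $(a_p,0)$ and $(0,\infty)$.

\section{Common shape of the conic levels}\label{sec:shape}

We first determine the possible quantile curves at one conic level.

\begin{lemma}\label{lem:shape}
Suppose that $W$ is not constant and that $p$ is conic. Then there is a unique triple $\chi,\psi,c>0$ such that
\begin{equation}\label{shape}
q_p(a)=\sqrt{\chi}\,\sinh\Bigl(c+\arsinh\frac{a}{\sqrt\psi}\Bigr)
=\sqrt{\chi/\psi}\,\Bigl(a\cosh c+\sqrt{\psi+a^2}\,\sinh c\Bigr)
\end{equation}
for all $a\ge a_p=-\sqrt\psi\sinh c$. Conversely, if \eqref{shape} holds on $[-g,g]$, then $p$ is conic, with
\begin{equation}\label{VaR}
V_p(x)=\mu^\top x+\sqrt{\chi/\psi}\,\Bigl(\cosh c\;\gamma^\top x+\sinh c\,\sqrt{x^\top(\psi\Sigma+\gamma\gamma^\top)x}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The converse follows from \eqref{reduction}. For the direct part, an affine change of variables lets us assume $\mu=0$, $\Sigma=I_N$ and $\gamma=(g,0,\dots,0)^\top$. Then $V_p$ is invariant under the orthogonal maps fixing $\gamma$. So are its odd part $v^\top x$ and its even part $\sqrt{x^\top Qx}$. Hence $v=k\gamma$ and $Q=nI_N+r\gamma\gamma^\top$ for some $k,n,r\in\R$, that is,
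\begin{equation}\label{knr}
q_p(a)=ka+\sqrt{n+ra^2}
\end{equation}
on $[-g,g]$. We have $n>0$ because $q_p(0)>0$, and $k>0$ because $q_p(g)>q_p(-g)$.

By analyticity, the identity $(q_p(a)-ka)^2=n+ra^2$ extends to $(a_p,0)$ and to $(0,\infty)$. Therefore $r\ge0$, and by continuity \eqref{knr} holds for all $a\ge a_p$. At $a_p$ it gives $k^2a_p^2=n+ra_p^2$, so $r<k^2$.

Suppose that $r=0$. Then $u(a):=q_p(a)W^{-1/2}-aW^{1/2}$ is affine and positive on $[a_p,0]$, while $\E\Phi(u(a))=p$ is constant. Since $\Phi$ is strictly concave on $(0,\infty)$, the slope $kW^{-1/2}-W^{1/2}$ vanishes almost surely. Thus $W=k$, which is excluded.

Hence $0<r<k^2$. Now \eqref{knr} coincides with \eqref{shape} exactly when $\psi=n/r$, $\chi=\psi(k^2-r)$ and $\tanh c=\sqrt r/k$.
\end{proof}

The parameters $\chi$ and $\psi$ could a priori vary with $p$. To compare two levels we use a corrected Schwarzian derivative,
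\[
\mathcal I[q](a):=\Bigl(\frac{q''}{q'}\Bigr)'-\frac12\Bigl(\frac{q''}{q'}\Bigr)^2-2(q+aq')\frac{q''}{q'} .
\]

\begin{lemma}\label{lem:invariant}
Let $W$ be arbitrary. If $a\neq0$ and $q_{p_1}(a)=q_{p_2}(-a)>0$, then
\[
q_{p_1}'(a)=q_{p_2}'(-a)\qquad\text{and}\qquad \mathcal I[q_{p_1}](a)=\mathcal I[q_{p_2}](-a).
\]
\end{lemma}

\begin{proof}
The quantile curve $q$ through $(a,b)$ has slope $m(a,b):=-G_a/G_b=I_{1/2}/I_{-1/2}$, which is even in $a$. This proves the first identity.

Let $\ell:=\log m$. By \eqref{PDE}, $\partial_b\log(-G_a)=a-b/m$ and $\partial_a\log G_b=b-am$. Differentiating once more and subtracting gives
\begin{equation}\label{ell}
m\,\ell_{ab}=b\,\ell_a+am^2\ell_b .
\end{equation}
Along $q$ we have $q''/q'=\ell_a+m\ell_b$, and therefore
\[
\Bigl(\frac{q''}{q'}\Bigr)'-\frac12\Bigl(\frac{q''}{q'}\Bigr)^2
=\ell_{aa}+2m\ell_{ab}+m^2\ell_{bb}+\tfrac12\bigl(m^2\ell_b^2-\ell_a^2\bigr).
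\]
Subtracting $2(b+am)(\ell_a+m\ell_b)$ and using \eqref{ell}, we obtain
\[
\mathcal I[q](a)=\ell_{aa}+m^2\ell_{bb}+\tfrac12\bigl(m^2\ell_b^2-\ell_a^2\bigr)-2m\,(a\ell_a+b\ell_b).
\]
For fixed $b$, every term on the right is even in $a$.
\end{proof}

\begin{theorem}\label{thm:shape}
If $W$ is not constant, then the pair $(\chi,\psi)$ in Lemma \ref{lem:shape} is the same for all conic levels.
\end{theorem}

\begin{proof}
Let $q$ be given by \eqref{shape}, and put $b=q(a)$, $m=q'(a)$ and $\Lambda=\sqrt{\psi+a^2}$. Successive differentiation yields
\[
m=\frac{\sqrt{\chi+b^2}}{\Lambda},\qquad
\frac{q''}{q'}=\frac{b/m-a}{\Lambda^2},\qquad
\Bigl(\frac{q''}{q'}\Bigr)'=-\frac{(2a+b/m)(b/m-a)}{\Lambda^4}.
\]
Consequently,
\begin{equation}\label{Iconic}
\mathcal I[q](a)=-\Bigl(\frac{b^2}{m^2}-a^2\Bigr)\Bigl(\frac{3}{2\Lambda^4}+\frac{2m}{\Lambda^2}\Bigr).
\end{equation}
If $a=\sqrt\psi\sinh\alpha>0$, then $b/m=\Lambda\tanh(\alpha+c)>\Lambda\tanh\alpha=a$, so the first factor in \eqref{Iconic} is nonzero.

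Let $p_1<p_2$ be conic, with parameters $(\chi_1,\psi_1)$ and $(\chi_2,\psi_2)$. The difference $q_{p_2}(-a)-q_{p_1}(a)$ is positive at $a=0$ and negative at $a=-a_{p_2}$, so it vanishes at some $a$ in between. By Lemma \ref{lem:invariant}, the curve $q_{p_1}$ at $a$ and the curve $q_{p_2}$ at $-a$ have the same values of $b$, $m$ and $\mathcal I$. The second factor in \eqref{Iconic} is strictly decreasing in $\Lambda$, so $\psi_1=\psi_2$. The formula for $m$ then gives $\chi_1=\chi_2$.
\end{proof}

\section{Product formula for GH distributions of index zero}\label{sec:product}

For $\omega>0$, define
\[
\rho(s):=\frac{e^{-\omega\cosh s}}{2K_0(\omega)},\qquad
\bar F(c):=\int_c^\infty\rho(s)\,ds,\qquad
Lh:=\frac{(\rho h')'}{\rho}=h''-\omega\sinh s\;h'.
\]
Here $K_\nu$ is the modified Bessel function of the third kind, and $\rho$ is an even probability density. We add a subscript $\omega$ when this parameter varies.

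We use the following standard facts \cite[Chapter 2]{BS}. Consider $-d^2/ds^2+U$ on $\R$, or on a half-line with a Dirichlet condition, where $U$ is continuous and tends to $+\infty$ at the infinite ends. Its eigenvalues are simple and tend to $+\infty$, its eigenfunctions form an orthogonal basis of $L^2$, and the $n$-th eigenfunction has $n-1$ interior zeros. For each real $\kappa$, the solution of $-y''+Uy=\kappa y$ that is square integrable near $+\infty$ is unique up to a factor.

\begin{lemma}\label{lem:ODE}
For each $\kappa\ge0$, the equation $Lh=-\kappa h$ has a solution $h_\kappa$ with $h_\kappa\to1$ and $h_\kappa'\to0$ at $+\infty$. It is smooth in $(\omega,\kappa,s)$, and the following hold.
\begin{enumerate}
\item[(1)] Every solution that is bounded near $+\infty$ is a multiple of $h_\kappa$, and
\begin{equation}\label{flux}
\rho(c)\,h_\kappa'(c)=\kappa\int_c^\infty h_\kappa\rho\,ds .
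\end{equation}
\item[(2)] The integral $\sigma_\kappa:=\int_\R h_\kappa\rho\,ds$ converges absolutely. Let $\kappa>0$. If $\sigma_\kappa=0$, then $h_\kappa$ and $h_\kappa'$ are bounded. Otherwise $h_\kappa/\sigma_\kappa\to-\infty$ as $s\to-\infty$.
\item[(3)] The set $\mathcal E:=\{\kappa>0:\sigma_\kappa=0\}$ is a sequence tending to $+\infty$. The functions $h_0=1$ and $h_\kappa$, $\kappa\in\mathcal E$, form an orthogonal basis of $L^2(\rho)$.
\item[(4)] For $\kappa>0$, the function $y=\sqrt\rho\,h_\kappa'$ solves
\begin{equation}\label{Schr}
-y''+Uy=\kappa y,\qquad U(s):=\frac{\omega^2}{4}\sinh^2s+\frac\omega2\cosh s .
\end{equation}
The zeros of $h_\kappa'$ are simple and finite in number. Any given open interval contains one of them when $\kappa$ is large enough.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the integral equation
\[
h(s)=1-\kappa\int_s^\infty\!\!\int_r^\infty e^{-\omega(\cosh z-\cosh r)}h(z)\,dz\,dr .
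\]
For $r>0$ we have $\int_r^\infty e^{-\omega(\cosh z-\cosh r)}dz\le1/(\omega\sinh r)$. So, for large $s_0$, the right-hand side is a contraction on the bounded continuous functions on $[s_0,\infty)$. This holds locally uniformly for complex $(\omega,\kappa)$ with $\operatorname{Re}\omega>0$. The fixed point, continued to $\R$ by the differential equation, is a function $h_\kappa$ with the stated limits and smoothness, and it satisfies \eqref{flux}.

A second solution is given for large $s$ by $\tilde h(s)=h_\kappa(s)\int_{s_0}^s(\rho h_\kappa^2)^{-1}$, with $s_0$ so large that $h_\kappa>0$ on $[s_0,\infty)$. By l'H\^opital's rule, $\rho\tilde h\sim1/(\omega\sinh s)$ at $+\infty$, and hence $\rho\tilde h'\to1$. Thus $\tilde h\to+\infty$ and $\tilde h\notin L^2(\rho)$ near $+\infty$, while $\rho\tilde h$ is integrable there. This proves (1).

The equation is invariant under $s\mapsto-s$, so $h_\kappa(s)=C_1h_\kappa(-s)+C_2\tilde h(-s)$. Hence $h_\kappa\rho$ is integrable. Letting $c\to-\infty$ in \eqref{flux} gives $C_2=-\kappa\sigma_\kappa$, and (2) follows.

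The map $h\mapsto\sqrt\rho\,h$ carries the nonnegative operator $-L$ to $-d^2/ds^2+U-\omega\cosh s$. By the preceding two paragraphs, a number $\kappa>0$ is an eigenvalue exactly when $\sigma_\kappa=0$. This proves (3).

Differentiating $Lh_\kappa=-\kappa h_\kappa$ gives \eqref{Schr}. Since $y\not\equiv0$, its zeros are simple. It has at most one zero on each half-line where $U>\kappa$, so it has finitely many zeros. The last assertion follows from Sturm's comparison theorem.
\end{proof}

Given $\chi,\psi>0$, put $\omega=\sqrt{\chi\psi}$ and introduce new variables by
\begin{equation}\label{coords}
a=\sqrt\psi\,\sinh\frac{t-c}{2},\qquad b=\sqrt\chi\,\sinh\frac{t+c}{2},\qquad W=\sqrt{\chi/\psi}\;e^{S}.
\end{equation}
The curves \eqref{shape} become the lines on which $c$ is constant, and $a\ge-\sqrt\psi\sinh c$ becomes $t\ge-c$. Also, $W\sim Gig(0,\chi,\psi)$ if and only if $S$ has density $\rho$. In these variables,
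\[
T(t,c):=1-G(a,b)=\E\,R(t,c,S),\qquad R(t,c,s):=1-\Phi(u),
\]
where
\begin{equation}\label{u}
\begin{aligned}
u/\sqrt\omega&=e^{-s/2}\sinh\tfrac{t+c}{2}-e^{s/2}\sinh\tfrac{t-c}{2}\\
&=e^{c/2}\cosh\tfrac{t-s}{2}-e^{-c/2}\cosh\tfrac{t+s}{2}\\
&=e^{t/2}\sinh\tfrac{c-s}{2}+e^{-t/2}\sinh\tfrac{c+s}{2}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:kernel}
The kernel $R$ is symmetric in $(t,s)$ and satisfies
\begin{equation}\label{wave}
L_tR=L_sR=\rho(c)\,\partial_c\bigl(\rho(c)^{-1}\partial_cR\bigr).
\end{equation}
Moreover, for every mixing law and all $c,c'\in\R$,
\begin{equation}\label{exchange}
\int_{c'}^\infty T(t,c)\rho(t)\,dt=\int_{c}^\infty T(t,c')\rho(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
The symmetry is visible in the second line of \eqref{u}. For constant $W$, equation \eqref{PDE} holds on all of $\R^2$. In the variables \eqref{coords} it reads
\[
R_{tt}-\omega\sinh t\;R_t=R_{cc}+\omega\sinh c\;R_c .
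\]
The right-hand side is symmetric in $(t,s)$, which gives \eqref{wave}. Next,
\[
\tilde u:=2\,\partial_cu=2\sqrt\omega\,\bigl(\cosh\tfrac t2\cosh\tfrac c2\cosh\tfrac s2-\sinh\tfrac t2\sinh\tfrac c2\sinh\tfrac s2\bigr)>0
\]
satisfies $\tilde u^2-u^2=2\omega(\cosh t+\cosh s)$. Hence
\[
-\rho(t)\,\partial_cR=\frac{e^{\omega\cosh s}}{4K_0(\omega)}\;\tilde u\,\phi(\tilde u)
\]
is positive and symmetric in $(t,c)$. Since $R\to0$ as $c\to+\infty$, integrating over a product of two half-lines and taking the expectation gives \eqref{exchange}.
\end{proof}

\begin{theorem}\label{thm:product}
For $\kappa\ge0$, $c\in\R$ and $t\ge-c$,
\begin{equation}\label{product}
\int_\R R(t,c,s)\,h_\kappa(s)\rho(s)\,ds=h_\kappa(t)\int_c^\infty h_\kappa\rho\,ds .
\end{equation}
If $\kappa\in\mathcal E\cup\{0\}$, then \eqref{product} holds for all $t\in\R$.
\end{theorem}

\begin{proof}
Call the left-hand side $P(t)$. It is bounded and continuous, because $h_\kappa\rho$ is integrable. Locally uniformly in $t$, the first and second derivatives of $R$ in $t$ and $s$ are $O(e^{2|s|}\phi(u))$.

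As $s\to+\infty$, both $\rho h_\kappa$ and $\rho h_\kappa'$ are $O(\rho)$. The same is true as $s\to-\infty$ if $\kappa\in\mathcal E\cup\{0\}$. For the other values of $\kappa$, these two functions are bounded, and we take $t>-c$. The first line of \eqref{u} then gives $u\ge\delta e^{-s/2}$ near $s=-\infty$, with $\delta>0$ locally uniform in $t$.

In all cases we may therefore differentiate under the integral and integrate by parts twice, with no boundary terms. By \eqref{wave},
\[
LP=\int_\R(L_sR)\,h_\kappa\rho\,ds=\int_\R R\,(Lh_\kappa)\,\rho\,ds=-\kappa P .
\]
So $P$ is a multiple of $h_\kappa$, by Lemma \ref{lem:ODE}(1). By the third line of \eqref{u}, $R\to\mathbf 1_{\{s>c\}}$ as $t\to+\infty$ for $s\neq c$. Dominated convergence identifies the multiple. The endpoint $t=-c$ follows by continuity.
\end{proof}

The case $\kappa=0$ recovers the location-family property from \cite{BN}.

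\begin{corollary}\label{cor:zero}
If $W\sim Gig(0,\chi,\psi)$, then $T(t,c)=\bar F(c)$ for all $t,c$. Every $p\in(1/2,1)$ is conic, and $V_p$ is given by \eqref{VaR} with $\bar F(c)=1-p$.
\end{corollary}

\begin{proof}
Take $\kappa=0$ in \eqref{product} and apply Lemma \ref{lem:shape}.
\end{proof}

\section{Exact conic reformulations for chance constraints with skewed mixtures}\label{sec:main}

Let $\mathcal H$ be the class consisting of the point masses on $(0,\infty)$ and the laws $Gig(0,\chi,\psi)$. Thus the mixing law belongs to $\mathcal H$ in the Gaussian model and in the GH models of index zero. The next proposition describes the conic levels of all other mixtures.

\begin{proposition}\label{prop:structure}
Suppose that the law of $W$ is not in $\mathcal H$ and that there are at least two conic levels. Then there exist $\omega,\kappa,A>0$ such that every conic level has the form
\begin{equation}\label{levels}
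p=1-A\,\bar F_\omega(c),\qquad\text{where } c>0 \text{ and } h_{\omega,\kappa}'(c)=0 .
\end{equation}
\end{proposition}

\begin{proof}
Use the variables \eqref{coords} with the pair $(\chi,\psi)$ of Theorem \ref{thm:shape}. By Lemma \ref{lem:shape}, each conic level $p$ has a number $c_p>0$ such that $T(t,c_p)=1-p$ for $t\ge-c_p$. By \eqref{exchange},
\[
\int_{c_p}^\infty T(t,c)\rho(t)\,dt=(1-p)\bar F(c)\qquad\text{for all } c\ge0 .
\]
Taking $c=c_{p'}$ for another conic level $p'$ shows that $A:=(1-p)/\bar F(c_p)$ does not depend on $p$. Put $H(t,c):=T(t,c)-A\bar F(c)$. For every conic level $p$,
\begin{equation}\label{H}
H(t,c_p)=0\quad(t\ge0),\qquad \int_{c_p}^\infty H(t,c)\rho(t)\,dt=0\quad(c\ge0).
\end{equation}

Let $c_1<c_2$ correspond to two conic levels. The function $H$ does not vanish identically on $(0,\infty)\times[c_1,c_2]$. Indeed, if it did, then Corollary \ref{cor:zero} and the last assertion of Proposition \ref{prop:G}, applied where $t>c$, would give $W\sim Gig(0,\chi,\psi)$. The regular Sturm--Liouville problem
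\[
\rho\,(\zeta'/\rho)'=-\kappa\zeta,\qquad \zeta(c_1)=\zeta(c_2)=0,
\]
has positive eigenvalues, and its eigenfunctions are complete in $L^2([c_1,c_2],1/\rho)$. Hence there is an eigenpair $(\kappa,\zeta)$ for which the bounded continuous function
\[
B(t):=\int_{c_1}^{c_2}H(t,c)\,\frac{\zeta(c)}{\rho(c)}\,dc
\]
is not identically zero on $(0,\infty)$.

We claim that $LB=-\kappa B$ on $(0,\infty)$. Since $T$ need not be smooth on the line $t=c$, we argue with the kernel. For fixed $s$, let $H^s(t,c):=R(t,c,s)-A\bar F(c)$, and define $B^s$ from $H^s$ as above. By \eqref{wave}, $L_tH^s=\rho\,\partial_c(\rho^{-1}\partial_cH^s)$. Two integrations by parts give
\[
LB^s(t)+\kappa B^s(t)=-\Bigl[H^s(t,c)\,\frac{\zeta'(c)}{\rho(c)}\Bigr]_{c=c_1}^{c=c_2}.
\]
Both $B^s$ and the right-hand side are bounded uniformly in $(t,s)$. We may thus put $s=S$ and take expectations in the sense of distributions in $t$. By \eqref{H}, the right-hand side has expectation zero for $t>0$. A distributional solution of $LB=-\kappa B$ is a classical one, so the claim holds.

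By Lemma \ref{lem:ODE}(1), $B$ is a nonzero multiple of $h_\kappa$ on $(0,\infty)$. The second identity in \eqref{H} now gives $\int_{c_p}^\infty h_\kappa\rho\,dt=0$ for every conic level $p$. By \eqref{flux}, this means $h_\kappa'(c_p)=0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $N\ge2$, $\gamma\ne0$, and let $W$ be any positive random variable. The following are equivalent:
\begin{enumerate}
\item[(i)] every $p\in(1/2,1)$ is conic;
\item[(ii)] every $p$ sufficiently close to $1$ is conic;
\item[(iii)] there are infinitely many conic levels;
\item[(iv)] $W$ is constant, or $W\sim Gig(0,\chi,\psi)$ for some $\chi,\psi>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii). By Lemma \ref{lem:ODE}(4), only finitely many levels satisfy \eqref{levels}. So (iii) implies (iv), by Proposition \ref{prop:structure}. Finally, (iv) implies (i) by the Gaussian formula and Corollary \ref{cor:zero}.
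\end{proof}

\begin{remark}
The hypothesis $\gamma\ne0$ is essential, since every mixing law satisfies (i) when $\gamma=0$. The restriction to mixtures is also needed, in view of the skew-Cauchy example in \cite{GM}.
\end{remark}

Proposition \ref{prop:structure} has the following partial converse.

\begin{lemma}\label{lem:examples}
Let $\omega,\kappa>0$, and let $0<c_1<\dots<c_k$ be zeros of $h_\kappa'$. For every sufficiently small $\varepsilon\neq0$ with $\varepsilon\sigma_\kappa\ge0$, there is a mixing law outside $\mathcal H$ for which all the levels $1-(1+\varepsilon\sigma_\kappa)\bar F(c_i)$ are conic.
\end{lemma}

\begin{proof}
Put $A=1+\varepsilon\sigma_\kappa$. By Lemma \ref{lem:ODE}(2), $(A-\varepsilon h_\kappa)\rho$ is a probability density for small $\varepsilon$. Let $S$ have this density. Choose $\psi$ with $\sqrt\psi\sinh c_1\ge g$, put $\chi=\omega^2/\psi$, and define $W$ by \eqref{coords}. By \eqref{product} and \eqref{flux}, $T(t,c_i)=A\bar F(c_i)$ for $t\ge-c_i$. So at the level $1-A\bar F(c_i)>1/2$, formula \eqref{shape} holds on $[-g,g]$ with $c=c_i$, and this level is conic.

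The variable $W$ is not constant. If $W\sim Gig(0,\chi',\psi')$, then $(\chi',\psi')=(\chi,\psi)$ by Corollary \ref{cor:zero} and the uniqueness in Lemma \ref{lem:shape}. This would make $h_\kappa$ constant, which is false.
\end{proof}

Let $\mathcal L_k$ be the set of increasing $k$-tuples in $(1/2,1)$ whose entries are all conic for one and the same mixing law outside $\mathcal H$. These are the tuples that cannot replace condition (iii) in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:four}
The set $\mathcal L_k$ is nonempty for every $k$. The set $\mathcal L_4$ is a Lebesgue null set in $\R^4$, whereas $\mathcal L_3$ is not a null set in $\R^3$.
\end{theorem}

\begin{proof}
Let $\mathcal Z_k$ be the set of $(\omega,\kappa,c_1,\dots,c_k)$ such that $\omega,\kappa>0$ and $0<c_1<\dots<c_k$ are zeros of $h_{\omega,\kappa}'$. By Lemma \ref{lem:ODE}(4), it is a nonempty smooth surface with local coordinates $(\omega,\kappa)$. Lemma \ref{lem:examples} shows that $\mathcal L_k\ne\emptyset$. By Proposition \ref{prop:structure}, $\mathcal L_4$ lies in a smooth image of the three-dimensional manifold $\mathcal Z_4\times(0,\infty)$, so it is null.

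For $\mathcal L_3$, consider the smooth map
\[
\Theta:\mathcal Z_3\to\R^2,\qquad
\Theta:=\Bigl(\frac{\bar F_\omega(c_2)}{\bar F_\omega(c_1)},\ \frac{\bar F_\omega(c_3)}{\bar F_\omega(c_1)}\Bigr).
\]

\emph{Step 1: it suffices to show that $\Theta(\mathcal Z_3)$ has an interior point.} For each $\omega$, only countably many $\kappa$ satisfy $\sigma_\kappa=0$. So the subset $\{\sigma_\kappa=0\}$ of $\mathcal Z_3$ is null, and so is its image under $\Theta$. For any other point $(r_2,r_3)$ of $\Theta(\mathcal Z_3)$, Lemma \ref{lem:examples} shows that $(1-\tau,1-\tau r_2,1-\tau r_3)\in\mathcal L_3$ for all $\tau$ in an interval. If $\Theta(\mathcal Z_3)$ has an interior point, then Fubini's theorem shows that $\mathcal L_3$ is not null.

\emph{Step 2: a limiting map.} For $0<d_2<d_3$, let
\[
\Theta_\infty(\omega,c):=\bigl(\bar F_\omega(c+d_i)/\bar F_\omega(c)\bigr)_{i=2,3}.
\]
As a function of $d>0$, the ratio $\bar F_\omega(c+d)/\bar F_\omega(c)$ is the tail of the density on $(0,\infty)$ proportional to $\exp(-z_1\cosh d-z_2\sinh d)$, where $(z_1,z_2)=(\omega\cosh c,\omega\sinh c)$. Its derivatives in $z_1$ and $z_2$ are linearly independent functions of $d$, because $1$, $\cosh d$ and $\sinh d$ are linearly independent. We can therefore choose $d_2,d_3$ so that $\Theta_\infty$ has nonzero Jacobian at $(1,1)$. Let $D\subset(0,\infty)^2$ be a closed disc around $(1,1)$ on which $\Theta_\infty$ is a diffeomorphism. By the stability of the Brouwer degree, every continuous map that is uniformly close enough to $\Theta_\infty$ on $D$ has an image with an interior point.

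\emph{Step 3: approximation.} For $(\omega,c)\in D$, let $\kappa_n(\omega,c)>0$ be the $n$-th Dirichlet eigenvalue of \eqref{Schr} on $(c,\infty)$. It is continuous by the min-max principle, since the ratio of two potentials $U_\omega(c+\cdot)$ with nearby parameters is uniformly close to $1$. Its eigenfunction is $\sqrt\rho\,h_{\kappa_n}'$, which is square integrable near $+\infty$. Thus $h_{\kappa_n}'$ vanishes at $c$ and at exactly $n-1$ larger points. These zeros are simple, so they depend continuously on $(\omega,c)$.

The following estimates are uniform on $D$. For each $\delta>0$ and large $\kappa$, we have $0<U\le\delta\kappa$ on $[c,\frac12\log\kappa-C_\delta]$ and $U>\kappa$ on $[\frac12\log\kappa+C,\infty)$, with constants $C_\delta$ and $C$. By Sturm's comparison theorem,
\[
n\sim\frac{\sqrt{\kappa_n}\,\log\kappa_n}{2\pi},\qquad\text{hence}\qquad \sqrt{\kappa_n}\sim\frac{\pi n}{\log n}.
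\]
By the same theorem, consecutive zeros in a fixed bounded interval are $(1+o(1))\,n^{-1}\log n$ apart. Let $c_{i,n}$ be the $\lfloor d_in/\log n\rfloor$-th zero after $c$. Then $c_{i,n}\to c+d_i$ uniformly on $D$. So the continuous maps $(\omega,c)\mapsto\Theta(\omega,\kappa_n,c,c_{2,n},c_{3,n})$ converge uniformly to $\Theta_\infty$, and Steps 1 and 2 finish the proof.
\end{proof}

When the cone itself is prescribed, one level can be enough. Define
\[
\mathcal R_\omega:=\{c>0:\ h_\kappa'(c)=0\text{ for some }\kappa\in\mathcal E\}.
\]
By Lemma \ref{lem:ODE}, this set is countable and dense in $(0,\infty)$.

\begin{theorem}\label{thm:one}
Let $\chi,\psi,c>0$, $\omega=\sqrt{\chi\psi}$ and $p=1-\bar F(c)$. Then $Gig(0,\chi,\psi)$ is the only mixing law for which $V_p$ is given by \eqref{VaR} if and only if
\[
g>\sqrt\psi\,\sinh c\qquad\text{and}\qquad c\notin\mathcal R_\omega .
\]
\end{theorem}

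\begin{proof}
Assume both conditions, and let $W$ satisfy \eqref{VaR}. Then \eqref{shape} holds on $[-g,g]$. This interval has $a_p$ in its interior, so \eqref{shape} holds on $\R$ by analyticity. In other words, $T(\cdot,c)$ is constant. For $\kappa\in\mathcal E\cup\{0\}$ and any $c'$, Theorem \ref{thm:product} and the symmetry of $R$ give
\[
\int_\R T(t,c')\,h_\kappa(t)\rho(t)\,dt=\E[h_\kappa(S)]\int_{c'}^\infty h_\kappa\rho\,ds .
\]
Taking $c'=c$ and using $c\notin\mathcal R_\omega$, we get $\E[h_\kappa(S)]=0$ for all $\kappa\in\mathcal E$. By Lemma \ref{lem:ODE}(3), $T(\cdot,c')=\bar F(c')$ for every $c'$. Proposition \ref{prop:G} then gives $W\sim Gig(0,\chi,\psi)$.

If $c\in\mathcal R_\omega$, take $\kappa\in\mathcal E$ with $h_\kappa'(c)=0$, and let $S$ have density $(1+\varepsilon h_\kappa)\rho$ with $\varepsilon\ne0$ small. Theorem \ref{thm:product} gives $T(t,c)=\bar F(c)$ for all $t$, so uniqueness fails.

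Finally, let $c\notin\mathcal R_\omega$ and $g\le\sqrt\psi\sinh c$. Choose two Dirichlet eigenvalues $\kappa<\kappa'$ of \eqref{Schr} on $(c,\infty)$. Then $h_\kappa'(c)=h_{\kappa'}'(c)=0$, and hence $\sigma_\kappa\sigma_{\kappa'}\neq0$. The function $f:=h_\kappa/\sigma_\kappa-h_{\kappa'}/\sigma_{\kappa'}$ satisfies $\int f\rho\,ds=0$. By \eqref{flux}, $\rho f'\to\kappa-\kappa'<0$ at $-\infty$. So $f\to+\infty$ there, and $f$ is bounded below. For small $\varepsilon>0$, let $S$ have density $(1+\varepsilon f)\rho$. Theorem \ref{thm:product} gives $T(t,c)=\bar F(c)$ for $t\ge-c$, which covers $a\in[-g,g]$. Uniqueness fails again.
\end{proof}

\begin{remark}
The function \eqref{VaR} is the support function of an ellipsoid. The condition $g>\sqrt\psi\sinh c$ says that $\mu$ lies outside this ellipsoid.
\end{remark}

\section{Feasible sets of GH distributions with nonzero index}\label{sec:GH}

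Theorem \ref{thm:main} leaves room for isolated conic levels, and for reformulations with several cones or auxiliary variables. Within the GH family we can exclude both. By the Tarski--Seidenberg theorem \cite[Section 2.2]{BCR}, every projection of a set defined by finitely many linear, second-order cone or semidefinite constraints is semialgebraic.

\begin{theorem}\label{thm:GH}
Let $N\ge2$, $\gamma\neq0$, $W\sim Gig(\lambda,\chi,\psi)$ and $p\in(1/2,1)$. Then $M(p)$ is semialgebraic if and only if $\lambda=0$.
\end{theorem}

\begin{proof}
The case $\lambda=0$ is Corollary \ref{cor:zero}. Suppose that $\lambda\neq0$ and that $M(p)$ is semialgebraic. By \eqref{reduction}, $q_p$ is semialgebraic on $[-g,g]$. So it satisfies a nontrivial polynomial equation there, and by analyticity it is algebraic on $(0,\infty)$.

For $a,b>0$, put $\Lambda=\sqrt{\psi+a^2}$ and $\eta=\sqrt{\chi+b^2}$. In \eqref{Gderiv} we have $I_j=C\,(\eta/\Lambda)^{\lambda+j}K_{\lambda+j}(\Lambda\eta)$, with $C$ independent of $j$. Hence, along $b=q_p(a)$,
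\begin{equation}\label{slopeGH}
q_p'(a)=\frac{\eta}{\Lambda J},\qquad J=\frac{K_{\lambda-1/2}(\Lambda\eta)}{K_{\lambda+1/2}(\Lambda\eta)} .
\end{equation}
This is the ratio studied in \cite[Section 3]{ZL}. As noted there, $J$ never equals $1$ when $\lambda\ne0$, because $K_\nu$ is strictly increasing in $|\nu|$.

\emph{Step 1: $\lambda$ is an integer.} This is a form of Liouville's classical theorem on Bessel functions, and we include the argument. Along the curve, $z=\Lambda\eta$ is algebraic in $a$ and increases strictly to $+\infty$. By \eqref{slopeGH}, $J$ is an algebraic function of $z$ for large $z$. Put $\nu=\lambda-\frac12$ and $f(z)=\sqrt{2z/\pi}\,e^zK_\nu(z)$. Since $K_\nu'/K_\nu=\nu/z-1/J$, the function $f'/f$ is algebraic, so it has a convergent Puiseux expansion at infinity. As $f\to1$, all exponents in this expansion are less than $-1$. Hence $f$ also has a convergent Puiseux expansion. It must coincide with Hankel's asymptotic series $\sum_j f_jz^{-j}$, in which
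\[
f_0=1,\qquad f_{j+1}=\frac{4\nu^2-(2j+1)^2}{8(j+1)}\,f_j
\]
\cite[(10.40.2)]{NIST}. This series diverges for every $z$ unless it terminates. Thus $2\nu$ is odd, and $\lambda\in\mathbb Z$.

\emph{Step 2: the distribution function for integer $\lambda$.} Put $\Psi(r)=\frac12(\chi/r+\psi r)$ and $w=(b+\eta)/(a+\Lambda)$. If $\chi,\psi>0$, then $w=\sqrt{\chi/\psi}\,e^c$ in the variables \eqref{coords}, and Corollary \ref{cor:zero} states that
\[
\int_0^\infty\Phi\bigl(br^{-1/2}-ar^{1/2}\bigr)\,e^{-\Psi(r)}\,\frac{dr}{r}=\int_0^{w}e^{-\Psi(r)}\,\frac{dr}{r}.
\]
Keeping $a,b>0$ fixed, apply $(-2\partial_\psi)^{\lambda}$ if $\lambda>0$, or $(-2\partial_\chi)^{-\lambda}$ if $\lambda<0$. Both integrands are multiplied by $r^\lambda$. The upper limit contributes $e^{-\Psi(w)}$ times a polynomial in $\chi$, $\psi$, $w^{\pm1}$ and the derivatives of $w$. These quantities are algebraic in $(a,b)$ and continuous up to $\chi=0$ and $\psi=0$. By dominated convergence, the identity therefore extends to all admissible parameters. After normalization it reads
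\begin{equation}\label{integer}
G(a,b)=F_W(w)+B(a,b)\,e^{-\Psi(w)},
\end{equation}
where $F_W$ is the distribution function of $W$ and $B$ is algebraic.

\emph{Step 3: the contradiction.} Along the curve, \eqref{slopeGH} gives
\[
\frac{d}{da}\log w=\frac{q_p'}{\eta}-\frac1\Lambda=\frac{1-J}{\Lambda J}\neq0 .
\]
So $a$ is an algebraic function of $w$ on an interval. By \eqref{integer}, the function $(p-F_W(w))\,e^{\Psi(w)}$ is algebraic on that interval, and hence on $(0,\infty)$ by analyticity. However, its absolute value grows faster than every power of $w$ as $w\to\infty$ if $\psi>0$, and faster than every power of $1/w$ as $w\to0$ if $\chi>0$. This is impossible for an algebraic function.
\end{proof}

\begin{remark}
Theorem \ref{thm:GH} covers the skewed hyperbolic, normal inverse Gaussian, variance gamma and GH Student's t models. In contrast, for $\lambda=0$ and polyhedral $X$, problem \eqref{CCP} is a second-order cone program for any size of $\gamma$. The only preliminary computation is the scalar equation $\bar F(c)=1-p$.
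\end{remark}

\section{Conclusion}
Among normal mean-variance mixtures with a nonzero skewness vector, the conic form of the linear chance constraint persists at all levels only for the Gaussian distributions and the GH distributions of index zero. Every other mixture has finitely many conic levels, and almost every four levels distinguish the two cases. Within the GH family, a nonzero index excludes every exact semialgebraic reformulation at each level above $1/2$. We have not determined whether a mixing law outside the Gaussian and GH families can give semialgebraic feasible sets of higher degree at all levels.

\end{document}
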